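# A Short Proof for Autobidding with Proportional Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An advertiser may want to maximize the value of a campaign while keeping to a budget and receiving a prescribed share of its clicks from each of several groups. Livni Navon, Peale, Reingold and Shen showed that the offline, fractional version of this problem can be solved efficiently up to small additive errors. Their proof combines a search over objective values, a threshold oracle, and the multiplicative weights theorem. We obtain all of their theorem's guarantees, under the same hypotheses, from a simpler algorithm with a self-contained proof. The proof has two steps: the acceptable outputs contain a small cube, and each step taken from an unacceptable point moves closer to the center of that cube. For $n$ queries, $m$ constraints and $0<\delta<1$, the algorithm is deterministic and uses $O(n^2m/\delta^2)$ arithmetic operations, compared with the stated $O(n^2m/\delta^4)$. It earns at least $1-\delta$ times the optimal utility, and exceeds each constraint by at most $\delta$ times a given bound on that constraint's worst violation.

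## 1 Introduction

Some groups of users cost more to reach than others, so equal bids need not produce a representative audience. Livni Navon, Peale, Reingold and Shen [8] address this with an autobidder that receives representation targets along with a budget. When prices and click-through rates are known in advance, the best randomized strategy is the solution of a linear program, whose variables are the probabilities of winning each ad slot.

Their main theorem [8, Theorem 2, stated formally in their Appendix B] shows how to solve this program approximately. It assumes a bound $\mathcal V$ on the objective and a bound $V_c$ on the violation of each constraint $c$. In time $O(n^2m/\delta^4)$ it produces a fractional solution that loses at most $\delta\mathcal V$ in utility and violates each constraint by at most $\delta V_c$.

These tolerances have a direct geometric meaning. If the advertiser follows an optimal strategy with probability $1-\delta$ and does *anything at all* with probability $\delta$, every tolerance is met. The acceptable outputs therefore contain a cube of side $\delta$, and this is enough room for a perceptron-style update to find one of them.

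The theorem in [8] is phrased in terms of that paper's Algorithm 3. Replacing the algorithm is part of our simplification. We prove the theorem's guarantees for the replacement, and make no claim about the iterates of Algorithm 3.

### 1.1 Contributions

**A Two-Step Proof of the Full Guarantee.** We prove the result for arbitrary, possibly overlapping groups, using only a convex combination and the expansion of a square. No outside result is needed. The dependence of the stated running time on $\delta$ improves from $\delta^{-4}$ to $\delta^{-2}$, and the algorithm does not need to know $\mathcal V$ (Section 4.2, with the algorithm and entire proof in Appendix A).

**A Linear-Time Randomized Variant.** The same calculation applies when each step changes one random coordinate. For $0<\delta<1$ this variant uses $O(nm/\delta^2)$ operations, always meets the constraint tolerances, and meets the utility guarantee with probability at least $1/2$ (Section 4.3). The main proof does not depend on it.

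## 2 Related Work

### 2.1 Autobidding by Multiplicative Weights

Aggarwal et al. [1] use multiplicative weights for autobidding under budgetary constraints, and Livni Navon et al. [8] extend the method to representation constraints. The proof in [8] verifies that a threshold rule optimizes a weighted combination of the objective and the constraints. For convergence it refers to Arora et al. [3]. We know of no later proof written for this theorem.

Our running-time comparison is with the bound stated in [8]. When the slack of each constraint is also bounded by $V_c$, the analysis in [3] gives $O(nm\log(m+1)/\delta^2)$ operations per candidate objective value. This has better dependence on $n$ than our deterministic bound.

### 2.2 Relaxation and Subgradient Methods

The ideas we use are classical. Stepping against a violated inequality while tracking the distance to a solution goes back to Agmon [2], Motzkin and Schoenberg [9], and Novikoff's analysis of the perceptron [12]. Clipped updates with this potential are also familiar from multicalibration [7]. Switching between constraint steps and objective steps is due to Polyak [13]; see Nesterov [11] for a recent treatment. Shrinking the domain toward an optimum is a standard device for cutting-plane methods [5, Section 2.1].

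The closest general framework is that of Nemirovski and Yudin [10], who analyze convex programs with errors measured relative to the worst violation. Our deterministic algorithm is a switching subgradient method in this tradition, and we do not claim a new optimization technique. Our contribution is to recognize that the theorem of [8] fits this viewpoint, and to reduce its proof to the two steps above.

The randomized variant resembles random-walk algorithms for satisfiability [14] and 0/1 programs [4]. Updating one sampled coordinate to make iterations cheap is an idea used by Grigoriadis and Khachiyan for matrix games [6].

## 3 Motivation

The multiplicative weights proof has several parts that disappear when we update the allocation directly.

**Searching for the Objective Value.** The algorithm of [8] solves a separate feasibility problem for each guess of the optimum. We use one loop, and the optimum appears only in the analysis.

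**Deriving Thresholds.** Each round in [8] converts constraint weights into dual multipliers and then into threshold bids, which must be shown to solve an inner optimization problem. Our rounds add a multiple of one row of the input to the current allocation.

**Bounding Regret and Averaging.** The cited analysis [3] bounds the total weight from above and below, compares the bounds through estimates for the logarithm, and passes to the average iterate. We use one inequality for a squared distance and return one of the points already examined.

### 3.1 Is a Bound on the Violation Enough?

The bound in [3] depends on how far a constraint can be *oversatisfied*, as well as on how far it can be violated. These quantities can be very different.

**Example.** Suppose every shown ad is clicked, and a group containing half of the $n$ queries must supply a fraction $\mu=0.01$ of the clicks. The largest possible violation is $\mu n/2$, while the largest possible slack is $(1-\mu)n/2$. The ratio is $99$, and it is unbounded as $\mu\to0$.

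Our proof needs only the bound on the violation. It therefore covers the hypothesis of [8] whether that is read as a one-sided or a two-sided bound.

## 4 An Autobidder with Additive Updates

### 4.1 Setup

We use the model of [8]. Query $i\in[n]$ has a value $v_i\ge0$, a click-through rate $ctr_i\in[0,1]$ and a cost per click $cpc_i$. The advertiser has a budget $B\ge0$ and a collection $G$ of groups. Each group $g\subseteq[n]$ has a target share $\mu_g\in[0,1]$, and $g_i$ indicates whether $i\in g$. The *relaxed ad allocation linear program* is

$$
\begin{array}{ll}
\text{maximize} & \sum_i x_i\,ctr_i\,v_i\\
\text{subject to} & \sum_i x_i\,ctr_i\,cpc_i\le B,\\
& \sum_i x_i\,ctr_i\,(\mu_g-g_i)\le0\quad\forall g\in G,\\
& x\in[0,1]^n.
\end{array}
$$

Write the objective as $u\cdot x$, and write the $m=|G|+1$ budget and representation constraints as $a_c\cdot x\le b_c$. We use only that $u\ge0$ and $b_c\ge0$. The zero vector is feasible, so by compactness there is an optimal solution $x^*$. Let $\mathrm{OPT}=u\cdot x^*$. Running times count arithmetic operations and comparisons.

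### 4.2 Approximately Optimal Allocation

**Theorem 1.** *Consider a relaxed ad allocation linear program. For each constraint $c$, let $V_c\ge0$ satisfy $a_c\cdot y-b_c\le V_c$ for all $y\in[0,1]^n$. For every $\delta>0$, the deterministic Algorithm 1 outputs $x\in[0,1]^n$ with*

$$u\cdot x\ge(1-\delta)\,\mathrm{OPT},\tag{1}$$

$$a_c\cdot x\le b_c+\delta V_c\quad\text{for every }c.\tag{2}$$

*For $\delta<1$ it uses $O(n^2m/\delta^2)$ operations, and for $\delta\ge1$ it returns the zero vector immediately.*

For any bound $\mathcal V\ge\mathrm{OPT}$, inequality (1) gives $u\cdot x\ge\mathrm{OPT}-\delta\mathcal V$. Theorem 1 thus contains the utility, budget, representation and running-time guarantees of the main theorem of [8].

Informally, the algorithm asks in each round whether the current allocation fails an inequality in (2). If so, it takes a small step to repair that inequality. If not, it records the allocation and takes a small step toward higher utility. As long as the allocation fails (1) or (2), the whole cube $(1-\delta)x^*+\delta[0,1]^n$ lies ahead of it in the direction of the step. The squared distance to the cube's center then drops by more than $\delta^2/4$, and it starts at no more than $n/4$. The algorithm and proof are in Appendix A.

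### 4.3 Extension to Single-Query Updates

Each step of Algorithm 1 spreads a total change of $\delta/2$ over the queries, in proportion to their coefficients. We can instead give the entire change to one query, sampled in the same proportions.

**Lemma 2.** *Under the hypotheses of Theorem 1, and for $0<\delta<1$, there is a randomized algorithm whose output $x\in[0,1]^n$ always satisfies (2), and satisfies (1) with probability at least $1/2$. It uses $O(nm/\delta^2)$ operations, counting a uniform random draw as one operation.*

Keeping the best of $k$ independent runs lowers the failure probability to at most $2^{-k}$. The proof is in Appendix B.

## 5 Discussion

Nothing in the argument depends on how the groups intersect. Additional budgets or upper limits on a group's share can be included as further rows, since they also have $b_c\ge0$.

Like the theorem it reproves, our result concerns fractional solutions in the offline setting and allows small constraint violations. The threshold characterization of optimal solutions, the rounding procedures and the online extension in [8] are separate results, which we neither use nor reprove. It would be interesting to match the running time of Lemma 2 deterministically with an equally short proof.

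## A The Algorithm and Its Analysis

Let $\|\cdot\|$ be the Euclidean norm and let $\|w\|_1=\sum_i|w_i|$. The map $\operatorname{clip}$ moves each coordinate to the nearest point of $[0,1]$. Set

$$h=(\tfrac12,\dots,\tfrac12),\qquad r=\delta/2,\qquad T=\lceil n/\delta^2\rceil.$$

> **Algorithm 1: Repair or improve**
>
> If $\delta\ge1$ or $u=0$, return $0$. Otherwise set $x\gets h$ and $\hat x\gets0$.
>
> Repeat $T$ times:
>
> 1. If $a_c\cdot x>b_c+\delta V_c$ for some $c$, choose any such $c$ and set $d\gets-a_c/\|a_c\|_1$.
> 2. Otherwise set $d\gets u/\|u\|_1$, and if $u\cdot x>u\cdot\hat x$, set $\hat x\gets x$.
> 3. Set $x\gets\operatorname{clip}(x+rd)$.
>
> Return $\hat x$.

Line 1 never divides by zero, because there $a_c\cdot x>b_c+\delta V_c\ge0$.

**Proof of Theorem 1.** Call a point of $[0,1]^n$ *good* if it satisfies (1) and (2). If $\delta\ge1$ or $u=0$, the zero vector is good, so assume otherwise. Each round takes $O(nm)$ operations, which gives the running time. The output satisfies (2), and its utility is at least that of any good point at which a round starts. It therefore suffices to show that some round starts at a good point.

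*Step 1: the good points contain a cube.* For every $y\in[0,1]^n$, the point $p=(1-\delta)x^*+\delta y$ is good, since

$$u\cdot p\ge(1-\delta)\,\mathrm{OPT}\qquad\text{and}\qquad a_c\cdot p\le(1-\delta)b_c+\delta(b_c+V_c)=b_c+\delta V_c.$$

These points form the cube $z+[-r,r]^n$, where $z=(1-\delta)x^*+\delta h$.

*Step 2: a round starting at a point that is not good approaches $z$.* Let $x$ be such a point, and let $d$ be the direction chosen in that round. Every good point $p$ has $d\cdot p>d\cdot x$. Indeed, if line 1 applies, then $a_c\cdot p\le b_c+\delta V_c<a_c\cdot x$. If line 2 applies, then $x$ satisfies (2) and so must fail (1), giving $u\cdot p>u\cdot x$.

Take $p=z-r\operatorname{sign}(d)$, with signs taken coordinatewise. This point is good by Step 1, and $d\cdot p=d\cdot z-r$ because $\|d\|_1=1$. Hence

$$d\cdot(z-x)>r.\tag{3}$$

Clipping moves no coordinate farther from $z\in[0,1]^n$, and $\|d\|\le\|d\|_1=1$. Therefore

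$$\|\operatorname{clip}(x+rd)-z\|^2\le\|x-z\|^2-2r\,d\cdot(z-x)+r^2<\|x-z\|^2-r^2.$$

The squared distance to $z$ starts at $\|h-z\|^2\le n/4\le Tr^2$. If none of the $T$ rounds started at a good point, it would end up negative, which is impossible. ∎

## B Proof of Lemma 2

As before, assume $u\ne0$. Run Algorithm 1 for $2T$ rounds, with line 3 changed as follows. Draw $i\in[n]$ with probability $|d_i|$, let $s=\operatorname{sign}(d_i)e_i$, where $e_i$ is the $i$th unit vector, and set $x\gets\operatorname{clip}(x+rs)$. The output still satisfies (2), and it is good whenever some round starts at a good point.

Conditioned on the past, $\mathbb E[s]=d$ and $\|s\|=1$. If $x$ is not good, then (3) gives

$$\mathbb E\,\|\operatorname{clip}(x+rs)-z\|^2\le\|x-z\|^2-2r\,d\cdot(z-x)+r^2<\|x-z\|^2-r^2.$$

Let $x^{(t)}$ be the point after $t$ rounds. Let $\tau$ be the first $t<2T$ for which $x^{(t)}$ is good, with $\tau=2T$ if there is none. Put $\Phi_t=\|x^{(\min(t,\tau))}-z\|^2$. For $0\le t<2T$ we then have

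$$\mathbb E[\Phi_{t+1}]\le\mathbb E[\Phi_t]-r^2\Pr[\tau>t].$$

Summing gives $r^2\,\mathbb E[\tau]\le\Phi_0\le Tr^2$. By Markov's inequality, $\Pr[\tau=2T]\le1/2$, as required.

For the running time we use the alias method [15], which samples from a fixed distribution on $n$ outcomes in $O(1)$ operations after $O(n)$ preprocessing. There are at most $m+1$ possible directions $d$. Building their tables and computing the initial values of $u\cdot x$ and all $a_c\cdot x$ takes $O(nm)$ operations. Each round changes at most one coordinate, so updating and testing these values takes $O(m)$ operations.

To avoid copying $x$ into $\hat x$, we log the coordinate changes and store only the best recorded utility and its round number. At the end we replay the log up to the start of that round, or return $0$ if nothing was recorded. The total cost is $O(nm+Tm)=O(nm/\delta^2)$. ∎
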